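# Minimum cost multiflows in a disc: how fast the denominators grow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov proved that, for integer capacities, the minimum-cost maximum-multiflow problem has a half-integral optimum when the commodity graph $H$ is complete multipartite, and that the denominators are unbounded for every other $H$. We ask how far the positive result extends to planar networks whose terminals lie on the outer face in a prescribed cyclic order.

For fixed $H$ and $n$ vertices, we show that the worst denominator is polynomially bounded if any two crossing edges of $H$ can be uncrossed within $H$, and is $2^{\Theta(n)}$ otherwise. When $H$ is a noncrossing matching we find its exact order. Suppose the edges of $H$ cut the disc into regions, of which $\ell$ border one edge and $b$ border at least three. Then the worst denominator is $1$ for $b=0$, is $2$ for $b=1$, and is $\Theta(n^{\min\{b,\lfloor \ell/2\rfloor\}-1})$ for $b\ge 2$.

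## 1. Introduction

Let $\Delta$ be a closed disc. A *commodity graph* $H=(T,U)$ consists of a finite set $T$ of *terminals* on the boundary circle and a nonempty set $U$ of straight *chords* between terminals. We assume that $H$ has no isolated vertices. A *disc network* $N=(G,T,c,a)$ is a simple undirected graph $G$, drawn in $\Delta$ without crossings and meeting the circle exactly in its vertices $T$, with nonnegative integer *capacities* $c(e)$ and *costs* $a(e)$ on its edges.

A *multiflow* $f$ assigns nonnegative weights to the simple paths of $G$ that join the two ends of a chord. The *load* $\zeta^f(e)$, which is the total weight of the paths through $e$, must not exceed $c(e)$. We write $d^f_i$ for the total weight of the paths for chord $i$, and put $v(f):=\sum_i d_i^f$ and $a(f):=\sum_e a(e)\zeta^f(e)$. For a function $y$ on edges and an edge set $C$, $y(C)$ is the sum of $y$ over $C$. The problem is:

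(1) *among the multiflows of maximum value $v(f)$, find one of minimum cost $a(f)$.*

Let $k(N)$ be the least positive integer $k$ such that $kf$ is integral for some optimal $f$. Let $k(H,n)$ be the maximum of $k(N)$ over disc networks with at most $n$ vertices. Constants in asymptotic notation depend only on $H$.

For unrestricted graphs $G$, Karzanov [Ka1, Ka2] showed that denominator $2$ suffices if $H$ is complete multipartite, and that no denominator suffices for any other $H$. Hirai [Hi] extended this dichotomy to weighted pairs of terminals.

One might hope that the negative half disappears in a disc. Without costs it does. By the Okamura–Seymour theorem [OS], integer demands that satisfy the cut condition in a disc network can be routed half-integrally. The cut conditions on $d^f$ have a matrix that depends only on $H$, so for $a=0$ the denominators are bounded for every $H$. We show what happens when costs are present.

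Call $H$ *uncrossable* if, whenever $su,tv\in U$ and the distinct terminals $s,t,u,v$ occur in this cyclic order, $U$ contains both $st$ and $uv$, or both $tu$ and $vs$.

**Theorem 1.** *If $H$ is uncrossable, then $k(H,n)=O(n^{\lfloor |T|/2\rfloor-1})$. Otherwise $k(H,n)=2^{\Theta(n)}$.*

Our main result settles the uncrossable case when each commodity has its own two terminals, so that $H$ is a noncrossing matching. The chords then cut $\Delta$ into regions. These are the nodes of a plane tree $R$ with one edge for each chord. Let $\ell$ be the number of leaves of $R$, and let $b$ be the number of its *branch nodes*, the nodes of degree at least three.

**Theorem 2.** *Let $H$ be a noncrossing matching.*

(i) *If $b=0$, then $k(H,n)=1$.*

(ii) *If $b=1$, then $k(H,n)=2$ for $n\ge |T|+4$.*

(iii) *If $b\ge2$, then $k(H,n)=\Theta(n^\gamma)$, where $\gamma:=\min\{b,\lfloor \ell/2\rfloor\}-1\ge 1$.*

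Thus half-integrality holds for any number of pairs in the order $s_1,t_1,s_2,t_2,\dots$. On the other hand, the five noncrossing chords $\{1,6\},\{2,3\},\{4,5\},\{7,8\},\{9,10\}$ already need denominators of order $n$, and every positive integer occurs as an exponent.

Part (i) is essentially known, since pairs in parallel position reduce to one minimum-cost flow (cf. [HP]). Related work concerns shortest disjoint paths with terminals on one face [BNZ, DIKM], and the value lost by requiring integrality or half-integrality when $G+H$ is planar [GKS]. I know of no earlier determination of the growth rates above. For uncrossable graphs that are not matchings, Theorem 1 gives only an upper bound, and the exact order is not determined here.

Section 2 represents multiflows by potentials on faces with values in $R$. This combines the face potentials of planar flow theory [Ha] with tree-valued potentials, which appear on the dual side in [Hi]. Section 3 reduces the problem to a determinant of bounded order, using the kind of two-variable system that gives the half-integral dual in [Ka1].

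Section 4 estimates this determinant on a double covering surface, a planar relative of the covering network of [Ka1]. The covering, the count of corners and the use of the intersection form are adapted from the theory of train tracks [PH]. Section 5 constructs networks that attain the estimate, and Section 6 proves Theorem 1.

## 2. Potentials in a tree

In Sections 2–5, $H$ is a noncrossing matching with chords $s_it_i$, $i=1,\dots,m$. The terminals cut the circle into $2m$ *arcs*. Each arc lies in a region and so determines a node of $R$. For $d\in\mathbf R_+^m$, let $R(d)$ be the metric tree in which edge $i$ is a segment of length $d_i$. Its metric is $\operatorname{dist}_d$.

A *face* is a component of $\Delta-G$. It is a *boundary face* if it contains an arc, and an *inner face* otherwise. Let $C$ be the edge set of a dual path from the face of an arc $\alpha$ to the face of an arc $\alpha'$. If chord $i$ separates $\alpha$ from $\alpha'$, then every $s_i$–$t_i$ path meets $C$. Hence every multiflow satisfies

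$$\zeta^f(C)\ge \operatorname{dist}_{d^f}(\alpha,\alpha').\tag{2}$$

A *potential for $d$* is a map $\varphi$ from the faces to $R(d)$ that sends the face of each arc to the node of that arc. The *segment* of an edge $e$ is the path in $R(d)$ between the images of its two sides. Its length $|e|$ is the *span* of $e$.

**(2.1)** *For every multiflow $f$ there is a potential for $d^f$ with $|e|\le\zeta^f(e)$ for all $e$.*

*Proof.* Let $\rho$ be the distance between faces in the dual graph with lengths $\zeta^f$. By (2), the prescribed values on boundary faces are consistent and do not expand $\rho$. Extend $\varphi$ to one face $F$ at a time. The balls with centres $\varphi(F')$ and radii $\rho(F,F')$, over the faces $F'$ already treated, meet pairwise. They are subtrees, so they have a common point. Take it as $\varphi(F)$. •

**(2.2)** *Let $\varphi$ be a potential for $d$ with $|e|\le c(e)$ for all $e$. Then there is a multiflow $f$ with $d^f=d$ and $\zeta^f(e)\le|e|$ for all $e$. If all $d_i$ and all distances from the points $\varphi(F)$ to nodes are multiples of $1/k$, then $kf$ can be chosen integral.*

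*Proof.* Let $\psi_i(F)\in[0,d_i]$ be the position of the point of edge $i$ nearest to $\varphi(F)$. Orient $G$ arbitrarily, and send along each edge the value of $\psi_i$ on its left minus the value on its right. These differences telescope around each vertex, so they form a flow of value $d_i$ between $s_i$ and $t_i$. On an edge $e$, the absolute values of these $m$ flows add up to $|e|$. Decompose each flow into paths and cycles, and discard the cycles. •

## 3. The linear system of an extreme solution

We first normalize $N$. Move each terminal into the interior and join it to a new terminal of degree one. Split the other vertices into trees, keeping the drawing plane, so that all degrees are at most three. New edges get cost zero and large capacity. The new network has $O(n)$ edges, and its optimal multiflows contract to optimal multiflows of $N$.

The pairs $(\zeta^f,d^f)$ for optimal $f$ form a polytope. Choose a vertex $(\zeta,d)$ of it that minimizes $\sum_e\zeta(e)$. Since $a\ge0$,

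(3) *every multiflow with values $d$ and loads at most $\zeta$ is optimal and has loads exactly $\zeta$.*

We may assume $d\neq0$. Delete the edges with $\zeta(e)=0$, the chords with $d_i=0$ and the isolated vertices. Then suppress the vertices of degree two, taking the smaller capacity and the sum of the costs; parallel edges may arise. These operations preserve (3) and the fact that $(\zeta,d)$ is a vertex. They only contract edges of $R$, which increases neither $b$ nor $\ell$. Now every non-terminal vertex has degree three, and every component of $G$ contains a terminal.

Fix $\varphi$ as in (2.1). By (2.2) and (3), $|e|=\zeta(e)>0$ for all $e$.

A *direction* at a point $x\in R(d)$ is a component of $R(d)-x$. An edge between faces $F$ and $F'$ *leads* from $F$ in the direction at $\varphi(F)$ that contains $\varphi(F')$. The edges of an inner face cannot all lead in one direction, since moving its image that way would contradict (3). Call an inner face *free* if its edges lead in exactly two directions, and *singular* otherwise. Singular faces and boundary faces are *pinned*. Their images are nodes.

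Inside each edge $i$ of $R(d)$, choose a point $\mu_i$ that is not the image of a face. Let $\Lambda_i$ be the set of edges of $G$ whose segments contain $\mu_i$. For a free face $F$, let $\nu(F)$ be the unique node not separated from $\varphi(F)$ by any $\mu_i$, and let $z_F$ be its distance from $\varphi(F)$.

Call one of the two directions of $F$ *positive*: the one not containing $\nu(F)$ if $z_F>0$, and either one if $z_F=0$. Put $\varepsilon(e,F):=-1$ if $e$ leads from $F$ in the positive direction, and $\varepsilon(e,F):=1$ for the other edges of $F$. Then

$$|e|=\sum_{i:\,e\in\Lambda_i}d_i+\sum_F\varepsilon(e,F)z_F,\tag{4}$$

where $F$ ranges over the free faces among the two sides of $e$.

Every small change of $(d,z)$ gives a potential for the new $d$, and (4) remains valid for it. Here pinned faces stay at their nodes, and a negative $z_F$ means a displacement in the other direction of $F$.

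**(3.1)** *The vector $(d,z)$ is the only solution of the linear equations $|e|=c(e)$, where $e$ ranges over the edges with $\zeta(e)=c(e)$ and $|e|$ is given by (4).*

*Proof.* Let $(\delta d,\delta z)$ be a small solution of the homogeneous system, and let $\delta\zeta$ be the resulting change of spans. By (2.2) there are multiflows $f^\pm$ with values $d\pm\delta d$ and loads at most $\zeta\pm\delta\zeta$. By (3), their average is optimal and has loads $\zeta$. So both are optimal, and their loads are exactly $\zeta\pm\delta\zeta$.

Since $(\zeta,d)$ is a vertex, $\delta d=0$ and $\delta\zeta=0$. Applying (4) along dual paths that start at pinned faces now gives $\delta z=0$. •

We use a standard fact.

(5) *If a nonsingular matrix has at most two nonzero entries in each row, all equal to $\pm1$, then its inverse has entries in $\{0,\pm\frac12,\pm1\}$.*

To see this, regard the rows as edges on the set of columns. Each component is a tree together with either a one-entry row or one further edge. Solving for a unit right-hand side along the tree gives (5).

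*Proof of Theorem 2(i),(ii).* Suppose $b\le1$. Root $R$ at its branch node, or at a leaf if $b=0$. Replace the unknowns $d$ by the depths $x_\nu$ of the nodes, with depth zero at the root. Replace $z_F$ by $x_F:=x_{\nu(F)}\pm z_F$, with the plus sign when the positive direction points away from the root.

Each span is now a sum or a difference of two depths, and it is always a difference if $b=0$. By (3.1) and (5) the solution is half-integral. If $b=0$ it is integral, by total unimodularity. So (2.2) gives the upper bounds.

For the lower bound in (ii), take three chords bordering one region, with ends in the cyclic order $s_1,t_1,s_2,t_2,s_3,t_3$. Take a star with three leaves, and join its $j$-th leaf to $t_j$ and $s_{j+1}$, with indices modulo $3$. Leave the other terminals isolated. With unit capacities, the maximum value is $3/2$. •

From now on $b\ge2$. Choose a set $S$ of equations in (3.1) that form a nonsingular square system. Let $B$ be the part of its matrix that multiplies $z$. Choose $S_0\subseteq S$ whose rows form a nonsingular square submatrix $B_0$ of $B$. Then $|S-S_0|=m$.

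For $r\in S-S_0$, define a function $y^r$ on edges to be $2$ on $r$, to be $-2B_rB_0^{-1}$ on $S_0$, and to be zero elsewhere. Here $B_r$ is row $r$ of $B$. By (5), $y^r$ is integral and $|y^r(e)|\le4$. These $m$ vectors form a basis of the left kernel of $B$. In particular,

$$\sum_e\varepsilon(e,F)y^r(e)=0\quad\text{for each free face }F.\tag{6}$$

Define an $m\times m$ integer matrix $P$ by $P_{ri}:=y^r(\Lambda_i)$. Its entries are $O(n)$.

**(3.2)** *$P$ is nonsingular, and $k(N)\le2|\det P|$.*

*Proof.* The matrix $P$ is twice the Schur complement of $B_0$ in the square system. Eliminating $z$ shows that $Pd$ is integral, so $(\det P)d$ is integral. By (5), $2(\det P)z$ is integral too. Apply (2.2). •

Let $K$ be the union of the supports of the $y^r$. Let $\deg F$ be the number of edges of $K$ on the face $F$.

**(3.3)** *The sum of $\deg F$ over the pinned faces and the free faces with $\deg F\ge3$ is $O(1)$.*

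*Proof.* Let $W$ be the set of free faces with $\deg F>0$. By (6), each has $\deg F\ge2$. The rows of $B$ in $K$ have rank $|K|-m$, which is at most $|W|$. Therefore

$$\sum_{F\in W}(\deg F-2)+\sum_{F\text{ pinned}}\deg F=2|K|-2|W|\le2m.\quad •$$

## 4. The covering surface

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $P$. They are all $O(n)$. We prove that $\sigma_b$ and $\sigma_{\lfloor\ell/2\rfloor}$ are $O(1)$. Then $|\det P|=O(n^\gamma)$, and (3.2) gives the upper bound in Theorem 2(iii).

**(4.1)** $\sigma_b=O(1)$.

*Proof.* Let $\mu\in R(d)$ be neither a node nor the image of a face. Let $p(\mu)$ be the sum of $y^r$ over the edges whose segments contain $\mu$, so that $p(\mu_i)=P_{ri}$.

Move $\mu$ across a point $x$ that is not a branch node. The change in $p$ is a sum of contributions from the faces mapped to $x$. Free faces contribute zero by (6). All pinned faces together contribute $O(1)$ by (3.3). Also $p=O(1)$ near a leaf, because only boundary faces are mapped to leaves.

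Hence column $i$ of $P$ is bounded unless edge $i$ lies on one of the $b-1$ paths joining neighbouring branch nodes. Columns on the same such path differ by $O(1)$. So $P$ is within $O(1)$ of a matrix of rank at most $b-1$. •

A *corner* consists of a non-terminal vertex and two of its edges. It lies in a face $F$. Call it *flat* if both edges lead from $F$ in the same direction, and *sharp* otherwise. Let $\operatorname{sh}(F)$ be the number of sharp corners of $F$. This number is even and at least two for a free face, and it is at least three for a singular face.

The three faces around a non-terminal vertex have distinct images. If one image lies between the other two, the vertex has exactly one sharp corner. Otherwise it has none, and we call it a *tripod*. Let $\tau$ be the number of tripods.

**(4.2)** $\displaystyle \tau+\sum_{F\text{ inner}}(\operatorname{sh}(F)-2)\le\ell-2.$

*Proof.* Let $V$ be the number of non-terminal vertices. Then $G$ has $3V/2+m$ edges and $V-\tau$ sharp corners. The union of $G$ and the circle is connected, so Euler's formula gives $V/2+m+1$ faces. Write $\operatorname{arcs}(F)$ for the number of arcs in $F$; these numbers sum to $2m$. The left side of (4.2) therefore equals

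$$\sum_{F\text{ boundary}}\bigl(2-\operatorname{arcs}(F)-\operatorname{sh}(F)\bigr)-2.$$

A term of this sum is positive only if $F$ has one arc and no sharp corner, and then it equals one. In that case the edges at the two ends of the arc lead from $F$ in the same direction. The edge at a terminal leads along the tree edge of its chord, so both ends of the arc belong to one chord. Thus the arc is the unique arc of a leaf. •

**(4.3)** $\sigma_{\lfloor\ell/2\rfloor}=O(1)$.

*Proof.* We show that, up to a bounded error, $2P$ is a matrix of intersection numbers on a surface of small genus.

*The surface.* Regard $\Delta$ as part of a sphere. Choose a point $F^*$ in each inner face and a point $O$ outside $\Delta$. Draw the dual edges $e^*$ through the midpoints of the edges $e$, using $O$ as the dual vertex of all boundary faces. Also join each terminal to $O$, without creating crossings.

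Let $M$ be the medial graph. Its vertices are the midpoints of the edges of $G$, and it has one edge for each corner. Its bounded faces correspond to the non-terminal vertices and the inner faces of $G$.

Let $Z$ consist of the following points:

- all tripods;
- for each singular face $F$, the point $F^*$, and a second point near it if $\operatorname{sh}(F)$ is even;
- the point $O$, and a second point near it if this is needed to make $|Z|$ even.

By (4.2), $2\le|Z|\le\ell$. Let $\Sigma$ be the double cover of the sphere branched over $Z$. It is a closed oriented surface of genus

$$g=|Z|/2-1\le\lfloor\ell/2\rfloor-1.$$

Define a double cover of $M$ as follows. The two points over the midpoint of $e$ are the two orientations of $e$. Across a flat corner at a vertex $v$, an orientation entering $v$ is matched with one leaving $v$. Across a sharp corner, entering is matched with entering and leaving with leaving.

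This cover is nontrivial around a vertex exactly when the vertex is a tripod. It is nontrivial around an inner face exactly when $\operatorname{sh}(F)$ is odd. The same is true of $\Sigma$, and the boundaries of bounded faces generate the cycle space of $M$. So the two covers of $M$ are isomorphic. We may thus label the two points of $\Sigma$ over each midpoint by the orientations of its edge, consistently with the matching rule.

*The cycles $Y^r$.* For each edge $e$ and each orientation $o$ of $e$, take the lift of $e^*$ through the point labelled $o$. Direct it from the right of $o$ to the left, and give it coefficient $y^r(e)$. Let $Y^r$ be the resulting chain.

The covering involution sends $Y^r$ to $-Y^r$, so the boundary of $Y^r$ vanishes at the points over $Z$. As we go round a lift of a free face $F$, the labels change their sense along the boundary of $F$ exactly at the sharp corners. These are also the corners where $\varepsilon(e,F)$ changes sign. By (6), the boundary of $Y^r$ vanishes over $F^*$ as well. So $Y^r$ is a cycle.

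*The cycles $X_i$.* At a non-terminal vertex, $\Lambda_i$ has either no edges or two edges, and in the second case they form a flat corner. Hence $\Lambda_i$ is an $s_i$–$t_i$ path, possibly together with disjoint cycles. Draw it along the corresponding edges of $M$, and extend the path through its terminals to $O$.

A small perturbation makes these curves disjoint for different $i$, except at $O$. Indeed, let them cross $e^*$ in the order in which the points $\mu_i$ occur on the segment of $e$. The curves through a corner of $F$ correspond to the common initial part of two segments starting at $\varphi(F)$. So they are the curves nearest to $F$ on both edges, in the same order.

Each component uses only flat corners. For either direction of travel, it therefore has a closed lift that passes each edge at the point labelled by the direction of travel. Let $X_i$ be the sum of these directed lifts, over all components and both directions.

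*Intersection numbers.* For each $e\in\Lambda_i$, the cycle $X_i$ crosses both directed lifts of $e^*$, and all these crossings have the same sign. Apart from them, $X_i$ meets $Y^r$ only over $O$, where the contribution is bounded by (3.3). With a suitable orientation of $\Sigma$,

$$Y^r\cdot X_i=2P_{ri}+O(1).$$

Distinct cycles $X_i$ meet only over $O$, so $X_i\cdot X_j=O(1)$.

The cycles $Y^r$ all lie on the lift of the dual edges of $K$. Push one of them off this graph along its edges and past its vertices of degree two. Crossings with another then occur only near vertices of degree at least three. By (3.3), $Y^r\cdot Y^{r'}=O(1)$.

The intersection matrix of these $2m$ cycles is thus within $O(1)$ of

$$2\begin{pmatrix}0&P\\-P^{\mathsf T}&0\end{pmatrix}.$$

The intersection matrix has rank at most $\dim H_1(\Sigma;\mathbf R)=2g$. So the $(2g+1)$-st singular value of the displayed matrix is $O(1)$. Its singular values are the numbers $2\sigma_j$, each taken twice. Hence $\sigma_{g+1}=O(1)$, and $g+1\le\lfloor\ell/2\rfloor$. •

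## 5. Spiral networks

We now prove the lower bound in Theorem 2(iii). A chord can be discarded by leaving its terminals isolated in $G$, and this contracts an edge of $R$. So we may assume that $R$ has no nodes of degree two, that $b=\gamma+1$, and that $\ell\ge2b$. Then $R$ has $\gamma$ non-pendant edges.

Choose a point on each arc, and identify each leaf with the point on its arc. A *quadrangle* is a sequence $A_0,A_1,A_2,A_3$ of leaves in cyclic order such that the tree paths $A_0A_1$ and $A_2A_3$ are disjoint. Its *bridge* is the path of $R$ connecting these two paths. The ends of a bridge are distinct branch nodes. Quadrangles are *compatible* if their convex hulls have disjoint interiors.

**(5.1)** *There are $\gamma$ compatible quadrangles whose bridges have linearly independent incidence vectors.*

*Proof.* We prove a stronger statement by induction on $\ell$. Suppose the branch nodes are coloured with exactly $p$ colours, and $\ell\ge2p$. Then there are $p-1$ compatible quadrangles such that the pairs of colours at the ends of their bridges form a spanning tree on the colours.

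This is trivial for $p=1$, so let $p\ge2$. Give each leaf the colour of its neighbour. Call a colour *light* if it has just one branch node and that node has degree three. Otherwise call it *heavy*. If we delete a leaf of a heavy colour and suppress any node of degree two, that colour survives.

A light colour has at most two leaves. Suppose all leaves have light colours. Then $\ell\ge2p$ forces every branch node to have degree three and two leaves. So $p=2$ and $\ell=4$, and one quadrangle suffices.

We may therefore assume that some leaf has a heavy colour. If $\ell>2p$, delete it and use induction.

Let $\ell=2p$. Suppose all leaves have the same colour. Then at least $p-1$ branch nodes have no adjacent leaf, so they have degree at least three in the tree induced by the branch nodes. That tree then has at least $p+1$ ends, each adjacent to at least two leaves of $R$. This contradicts $\ell=2p$.

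Hence there are consecutive leaves $A_1,A_2$ of different colours, one of which is heavy. Let $A_0$ precede them and $A_3$ follow them. These four leaves form a quadrangle whose bridge joins the neighbours of $A_1$ and $A_2$. Delete $A_1$ and $A_2$, suppress nodes of degree two, and merge the two colours. There remain $p-1$ colours and $2(p-1)$ leaves, so induction completes the proof of the statement.

Apply it with a separate colour for each branch node. The pairs of ends of the bridges form a tree. These pairs are the boundaries of the bridges modulo $2$, so the bridges are independent modulo $2$, and hence over $\mathbf Q$. •

*The linear forms.* Root $R$ at a branch node, and go round the circle from an arc of the root. This traces a depth-first tour of $R$. The maximal descending runs of the tour partition the edges of $R$ into $\ell$ paths, each ending at a leaf. Let $\beta_A(d)$ be the length of the run ending at the leaf $A$. Let $w_r(d)$ be the length of the $r$-th bridge from (5.1).

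Each $\beta_A$ contains exactly one pendant edge, and the $w_r$ span the forms on the non-pendant edges. So the $\beta_A$ and $w_r$ together are a basis of the linear forms in $d$.

For the $r$-th quadrangle put $D_j:=\operatorname{dist}_d(A_j,A_{j+1})$, with indices modulo $4$, and $D_*:=\operatorname{dist}_d(A_0,A_2)$. Then

$$D_1+D_3-D_0-D_2=2w_r.\tag{7}$$

For a positive integer $q_r$, define the integer linear form

$$\Psi_r(d):=4q_rw_r+D_1-D_0-D_*.$$

**(5.2)** *For every sufficiently large integer $q$ there are positive integers $q_r=q+O(1)$ and a rational vector $d$ such that:*

(i) *the forms $\beta_A,\Psi_r$ are a basis, and they take integer values at $d$;*

(ii) *$d_i>4q_r+3$ for all $i$ and $r$;*

(iii) *every positive integer $k$ with $kd$ integral is $\Omega(q^\gamma)$.*

*Proof.* Put $q_r:=q+r\kappa$, where $\kappa$ is a fixed large integer. On the subspace where all $\beta_A$ vanish, use $w=(w_1,\dots,w_\gamma)$ as coordinates. There $\Psi=(4qI+E)w$, where $E$ is $4\kappa\operatorname{diag}(1,\dots,\gamma)$ plus a rational matrix independent of $q$ and $\kappa$. For large $q$ the matrix $4qI+E$ is nonsingular, so the forms are a basis.

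By Gershgorin's theorem we can fix $\kappa$ so that $E$ has distinct eigenvalues. Then there is an integer vector $\xi$ such that $\xi,E\xi,\dots,E^{\gamma-1}\xi$ is a basis. Let $\eta$ be the rational functional equal to $1$ on the last of these vectors and $0$ on the others.

Put $\chi(x):=\det(xI+E)$. The expansion of $\eta(xI+E)^{-1}\xi$ at infinity begins with $\pm x^{-\gamma}$, and its product with $\chi(x)$ is a polynomial. Hence

$$\eta(xI+E)^{-1}\xi=\pm1/\chi(x).$$

Let $\delta$ solve $\beta(\delta)=0$ and $\Psi(\delta)=\xi$. Obtain $d$ by adding a large integer to every coordinate of $\delta$. This gives (i) and (ii).

If $kd$ is integral, then so is $kw(\delta)$. Applying $\eta$ shows that $k/\chi(4q)$ is a nonzero rational number with bounded denominator. So $k=\Omega(q^\gamma)$. •

*The network.* We describe the dual graph $G^*$. It has a vertex at the chosen point of each arc. Join consecutive points by *rim edges*, each of which cuts off one terminal. For each descending run, join the points of its first and last arcs by a *gate*, drawn alongside the rim edges.

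Inside the $r$-th quadrangle draw a spiral as follows. Put

$$u_{-3}:=A_1,\quad u_{-2}:=A_2,\quad u_{-1}:=A_3,\quad u_0:=A_0.$$

For $j=1,\dots,4q_r+2$, place $u_j$ strictly between $u_{j-4}$ and the crossing point of the diagonals, and add the *ray edge* $u_{j-4}u_j$. Add also the *links* $u_ju_{j+1}$ for $0\le j\le4q_r+1$, and a *closing link* $u_{4q_r}u_{4q_r+2}$ through the crossing point. The links between two neighbouring rays are nested, so this drawing is plane.

The graph $G^*$ is connected and has no cut edge. Let $G$ have a vertex in each component of $\Delta-G^*$ and an edge across each edge of $G^*$. For a component cut off by a rim edge, the vertex is its terminal. The faces of $G$ correspond to the vertices of $G^*$, and we use the same names for corresponding edges. After parallel edges are subdivided, $G$ is simple and has $O(q)$ vertices.

*The capacities.* Take $d$ from (5.2). In each quadrangle put $h_j:=0$ for $j\le0$, and choose successively $h_j\in[j,j+1)$ so that

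$$h_{j-1}+h_j\equiv D_{j-1}\pmod 1.$$

Let $\varphi(u_j)$ be the point at distance $h_j$ from the leaf $A_{j\bmod4}$. By (5.2)(ii), it lies on the pendant edge of that leaf. Together with the boundary values, this defines a potential for $d$.

The link $u_ju_{j+1}$ has the integer span $D_j-h_j-h_{j+1}$. By (7), modulo $1$ we have

$$h_{4q_r}\equiv2q_rw_r,\qquad h_{4q_r+2}\equiv2q_rw_r+D_1-D_0.\tag{8}$$

So the span of the closing link is congruent to $-\Psi_r(d)$, and is an integer too. The gates have the integer spans $\beta_A(d)$. Put $c(e):=\lceil|e|\rceil$ for every edge.

*The costs.* For a link $e$, let $C_e$ be the dual path formed by $e$ and the ray edges from its two ends out to the leaves. Its spans add up to the distance between those leaves. Let $\pi_i$ be the number of paths $C_e$ whose ends are separated by chord $i$, and put $\pi:=\max_i\pi_i$.

The cost of a ray edge is the number of paths $C_e$ containing it. The edge at $s_i$ has cost $\pi-\pi_i$. All other costs are zero.

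**(5.3)** *Every optimal multiflow $f$ in this network has $d^f=d$.*

*Proof.* Let $f$ be any multiflow. Applying (2) to the gates gives $\beta_A(d^f)\le\beta_A(d)$ for all $A$. Hence $v(f)\le\sum_i d_i$. Applying (2) to the paths $C_e$ gives

$$a(f)=\sum_{e\text{ link}}\bigl(\zeta^f(C_e)-\zeta^f(e)\bigr)+\sum_i(\pi-\pi_i)d^f_i\ \ge\ \pi v(f)-\sum_{e\text{ link}}c(e).$$

The multiflow obtained from $\varphi$ by (2.2) attains both bounds. So an optimal $f$ has $\beta(d^f)=\beta(d)$, saturates every link, and satisfies (2) with equality on every $C_e$.

In the $r$-th quadrangle, let $h'_j$ be the total load of such an $f$ on the ray edges between $u_j$ and its leaf. Then $h'_0=0$, and

$$h'_j+h'_{j+1}=D_j(d^f)-c(u_ju_{j+1})\qquad(0\le j\le 4q_r+1),$$

$$h'_{4q_r}+h'_{4q_r+2}=D_*(d^f)-c(u_{4q_r}u_{4q_r+2}).$$

Eliminating the $h'_j$ as in (8) expresses $\Psi_r(d^f)$ in terms of the capacities alone. The pair $(h,d)$ satisfies the same equations, so $\Psi_r(d^f)=\Psi_r(d)$. Now (5.2)(i) gives $d^f=d$. •

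If $f$ is optimal and $kf$ is integral, then $kd$ is integral by (5.3). So $k=\Omega(q^\gamma)$ by (5.2)(iii). Taking $q$ proportional to $n$ completes the proof of Theorem 2.

## 6. Crossing chords

Theorem 1 follows from the three statements of this section. Here $H$ is an arbitrary commodity graph.

**(6.1)** *If $H$ is uncrossable, then $k(H,n)=O(n^{\lfloor|T|/2\rfloor-1})$.*

*Proof.* Choose an optimal $f$ that minimizes the sum over $i$ of $d^f_i$ times the Euclidean length of chord $i$.

Suppose two crossing chords carry flow, and take a path of positive weight for each. The two paths share a vertex. Cut them there, reconnect them along a noncrossing pairing present in $U$, and remove any cycles. Transferring a small weight to the new paths preserves the value and increases no load. It decreases the chosen sum, because the diagonals of a convex quadrilateral are together longer than either pair of opposite sides. This is a contradiction.

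So the chords carrying flow do not cross, and we may discard the others. Replace each terminal by pendant terminals, one for each remaining chord at it, using edges of cost zero and large capacity. In a suitable order the new terminals give a noncrossing matching with the same tree of regions. Each leaf region contains an arc between consecutive original terminals, so $\ell\le|T|$. Apply Theorem 2. •

**(6.2)** *For every $H$, $k(H,n)\le2^{O(n)}$.*

*Proof.* Use a variable for each commodity and directed edge, a value variable for each commodity, and a slack variable for each edge. By planarity there are $O(n)$ variables. Each column of the conservation and capacity equations has at most three nonzero entries, all $\pm1$.

An optimum of (1) is attained at a vertex of this polytope. By Hadamard's inequality, its coordinates have a common denominator at most $2^{O(n)}$. Decomposition into paths preserves this denominator. •

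**(6.3)** *If $H$ is not uncrossable, then $k(H,\,5q+|T|+4)\ge2^q$ for all $q\ge1$.*

*Proof.* Let $su,tv$ be crossing chords that cannot be uncrossed. Then $U$ contains at most one side from each pair of opposite sides of the quadrilateral $stuv$. So some corner is on no side belonging to $U$. We may assume that $vs,vu\notin U$.

For $j=1,\dots,q$, take the points

$$A_j=(10j,1),\quad B_j=(10j+1,2),\quad C_j=(10j+1,3),$$
$$D_j=(10j+2,4),\quad E_j=(10j+2,5).$$

Take also $E_0=(2,5)$ and $A_{q+1}=(10q+10,1)$. Draw the paths $A_jB_jC_jD_jE_j$, and give their edges length one. Draw the edge $E_0A_1$ and the edges

$$B_jA_{j+1},\quad D_jA_{j+1},\quad E_{j-1}C_j,\quad E_{j-1}E_j\qquad(1\le j\le q).$$

The length of each of these is its horizontal extent, which exceeds its vertical extent.

Put $W:=10q+10$. Join a vertex $X$ below the drawing to $A_1,\dots,A_q$ by edges of length $W+1$, and to $E_0$ by an edge of length $W+5$. Join a vertex $Y$ above the drawing to $E_0,\dots,E_q$ by edges of length $W$. This graph is plane, and $E_0,X,A_{q+1},Y$ lie on its outer face in that order.

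The $2q$ edges $A_jB_j$ and $C_jD_j$ are *special*: they have capacity one and cost zero. Every other edge so far has capacity $q+1$ and cost equal to its length. Attach $s,t,u,v$ to $E_0,X,A_{q+1},Y$ by edges of cost zero and capacities $1,q,1,q$, respectively. Leave the other terminals isolated.

Comparing lengths with horizontal extents shows that the shortest $E_0$–$A_{q+1}$ paths have length $10q+8$. They are

$$L_0=E_0A_1B_1A_2B_2\dots A_{q+1},$$
$$L_j=E_0\dots E_{j-1}C_jD_jA_{j+1}B_{j+1}\dots A_{q+1}\qquad(1\le j\le q).$$

Comparing with vertical extents shows that the shortest $X$–$Y$ paths have length $2W+5$. They are $Q_0=XE_0Y$ and $Q_j=XA_jB_jC_jD_jE_jY$ for $1\le j\le q$.

The terminal edges bound the value by $q+1$. A multiflow of that value saturates all four of them. Since $vs,vu\notin U$, it sends $q$ units between $t$ and $v$, and one unit between $s$ and $u$. Its cost is therefore at least

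$$(10q+8)+q(2W+5)-2q.$$

Equality holds exactly when it uses only shortest paths and saturates all special edges. Write $x_j$ for the weight of $L_j$ and $y_j$ for the weight of $Q_j$. The conditions for equality are

$$\sum_{j=0}^q x_j=1,\qquad\sum_{j=0}^q y_j=q,$$
$$x_0+\dots+x_{j-1}+y_j=1=x_j+y_j\qquad(1\le j\le q).$$

Their unique solution has $x_0=2^{-q}$, $x_j=2^{j-1-q}$ for $j\ge1$, and $y_j=1-x_j$ for all $j\ge0$. It is nonnegative and respects all capacities. Hence it is the unique optimal multiflow, and its denominator is $2^q$. •
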